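\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\Z}{\mathbb{Z}}

\title{Encoder-Decoder GANs Can Hide Mode Collapse from Every Efficient Discriminator, Even with Perfect Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoder-decoder GANs train an encoder together with the generator, partly in the hope that a generator which must account for every real image cannot drop modes. Arora, Risteski and Zhang showed that the objective nevertheless has collapsed solutions. Their generator, however, is larger than the discriminator and cannot reconstruct the data. A larger discriminator rules it out, and so does a reconstruction loss.

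We show, under the standard RSA assumption, that the two remedies fail even when used together. For every data distribution, any encoder-decoder pair can be turned into one that (a) scores as well, up to a negligible error, against \emph{all} polynomial-size discriminators, including those that know its weights, (b) has exactly the same reconstructions, and (c) puts almost all its mass on a tiny set of images. For uniform data on $d$ bits, the generator reconstructs each of the $2^d$ images without error, yet essentially produces only $2^{d^{0.01}}$ of them. The generator is deterministic and contains no secret. The encoder needs only a little noise that the discriminator does not see, and some such noise is necessary. The pair can be realized by ReLU nets with a Gaussian prior, so that in addition the code of every image is close to white noise.
\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) is judged only by whether a discriminator can tell its samples from the data. With unbounded discriminators, passing this test means having learnt the distribution \citep{gan}. With discriminators of capacity $p$ it does not, since a generator supported on roughly $p\log p/\epsilon^2$ images passes up to error $\epsilon$ \citep{aglmz}. Birthday-paradox experiments suggest that trained GANs do suffer from such mode collapse \citep{az}.

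BiGAN \citep{bigan} and ALI \citep{ali} add an encoder $E$ to the generator $G$, and ask that the pairs $(x,E(x))$ and $(G(z),z)$ look alike. Related methods also penalize the distance between $x$ and $G(E(x))$ \citep{aae,alice,wae}. The case for these methods is persuasive. If every real image has a code that decodes back to it, and these codes look like draws from the prior, then sampling from the prior ought to cover the data. For unbounded discriminators this reasoning is correct. The question is whether it survives for discriminators that can actually be evaluated.

\citet{arz} gave a first negative answer. On images with some noise pixels, an encoder that reads off the noise and a generator that memorizes images together fool all discriminators of capacity $p$. They insist that the encoder be small enough for the discriminator to compute. Their generator is not held to the same standard: it has more than $p$ parameters. A discriminator that can run $G$ defeats the example by checking whether $G(z)=x$, and so does any reconstruction loss. The example thus leaves the argument of the previous paragraph intact.

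For GANs without an encoder, \citet{cllm} used pseudorandom generators to build small generators that fool all polynomial-size discriminators. But stretching a short seed yields a small range, so most real images have no code, and the same check defeats any encoder one might attach. In the other direction, \citet{bmr} showed that polynomial-size discriminators do enforce diversity for classes of generators that are invertible or injective by design. Taken together, these results suggest that an accurate learnt inverse, plus a discriminator larger than the generator, should be enough.

The present paper shows that they are not enough. Assuming RSA is hard, we turn an arbitrary encoder-decoder pair into a collapsed one, without changing its reconstructions and without noticeably increasing its objective against any efficient discriminator. No assumption is made on the data. The one resource we use is encoder noise that is not shown to the discriminator. The formulation of ALI provides this, as it allows any encoder that can be sampled from. A deterministic encoder can also obtain it from pixel noise if it sees a higher-resolution image than the discriminator, a setup used in both BiGAN and BigBiGAN \citep{bigbigan}.

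Cryptographers have studied pairs that win this game under the names \emph{invertible sampling} \citep{ikos} and \emph{pseudorandom encodings} \citep{acijs}. It is known how to explain an arbitrary string as the output of a sampler, by planting a hidden trigger in an obfuscated program \citep{sw,dkr}. That technique needs a trusted party to choose secret keys. It fails in the GAN game, where the discriminator is chosen after the generator and may have those keys among its weights. Our construction has no setup, and we know of no earlier one with these properties. The known ingredients that it uses are credited in Section~\ref{s:sketch}.

\section{Preliminaries}

We treat images as strings in $\bits^d$, drawn from a distribution $\mu$, and nets as Boolean circuits of fan-in two. Theorem~\ref{t:relu} transfers the results to ReLU nets with Gaussian codes.

A \emph{pair} $(G,E)$ with $k$-bit codes consists of a deterministic generator $G:\bits^k\to\bits^d$ and an encoder $E$ that maps an image, together with fresh random bits (its \emph{noise}), to a code. The size of a pair counts its gates, inputs and outputs. The prior on codes is uniform. (A Gaussian code quantized into cells of equal measure is of this form.) The objective is
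\begin{equation}\label{e:obj}
V_p(G,E)=\max_{D}\Big|\E_{x\sim\mu}D(x,E(x))-\E_{z}D(G(z),z)\Big|,
\end{equation}
where $D$ ranges over circuits with at most $p$ gates and output in $\{0,1\}$, and the first expectation includes the noise.\footnote{Randomized discriminators do no better, since their coins can be fixed. A bounded real score, with or without a measuring function applied to it, is up to scaling an average of its thresholds. Discriminators that see only the code, as in adversarial autoencoders, are a special case.} The discriminator may depend on $G$ and $E$ in any way. We are interested in $p$ much larger than the size of the pair.

In this regime a complexity assumption cannot be avoided. An efficiently samplable distribution that is far from uniform, but indistinguishable from it, already implies that pseudorandom generators exist \citep{gol}. We use the following standard assumption.

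\medskip\noindent\emph{The RSA assumption.} Let $N$ be the product of two distinct uniformly random $\lambda$-bit primes. Let $e$ be uniform in $\Z_{\varphi(N)}^*$ and $w$ uniform in $\Z_N^*$. We say that RSA is \emph{$T$-hard at length $\lambda$} if no circuit of size at most $T$ computes $w$ from $(N,e,w^e\bmod N)$ with probability at least $1/T$. The RSA assumption says that for every $c$ this holds with $T=\lambda^c$ for all large $\lambda$. Its subexponential form says that it holds with $T=2^{\lambda^\beta}$ for some $\beta>0$ and all large $\lambda$.

\section{Mode collapse despite large discriminators and perfect reconstruction}

The theorem starts from any pair $(G^*,E^*)$. The reader may think of it as the ideal solution that training is meant to find.

\begin{theorem}[Main]\label{t:main}
There is an absolute constant $C$ for which the following holds. Let $\mu$ be any distribution on $\bits^d$, and $(G^*,E^*)$ any pair of size $s$ with $n$-bit codes. Let $p\ge1$ and $0<\epsilon\le1/2$, and suppose that RSA is $T$-hard at length $\lambda$, where $(ps\lambda/\epsilon)^C\le T\le2^\lambda$. Put $q=(n\lambda)^C$. Then there is a pair $(G,E)$ of size at most $s+q$ such that:
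\begin{enumerate}
\item[(a)] $V_p(G,E)\le V_{p+q}(G^*,E^*)+\epsilon$.
\item[(b)] $G(E(x))=G^*(E^*(x))$ for every image $x$ and every value of the noise.
\item[(c)] $\Pr_z[G(z)\in\cS]\ge1-\epsilon$ for a set $\cS$ of at most $2^{C\lambda^4}$ images.
\end{enumerate}
The noise of $E$ consists of the noise of $E^*$ and at most $C\lambda^4$ further bits. The pair and the set $\cS$ depend only on $(G^*,E^*)$ and $\lambda$.
\end{theorem}

So whenever the objective has a good solution, it has a collapsed one that is just as good. By (b), this stays true after adding any loss that compares $x$ with $G(E(x))$. Taking $G^*$ and $E^*$ to be the identity and $\lambda=\lceil d^{\alpha/5}\rceil$ gives the simplest instance.

\begin{cor}\label{c:uniform}
Assume RSA, let $\mu$ be uniform on $\bits^d$, and fix $0<\alpha<1$. There are pairs $(G,E)$ of size $\poly(d)$ such that $G(E(x))=x$ always, $V_{p}(G,E)=d^{-\omega(1)}$ for every polynomial $p=p(d)$, and $G(z)$ lies in a set $\cS$ of at most $2^{d^\alpha}$ images with probability $1-d^{-\omega(1)}$.
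\end{cor}

This generator is very far from the data. By Hoeffding's inequality and a union bound, almost every real image differs from every member of $\cS$ in $(1/2-o(1))d$ pixels.

Under subexponential RSA we can take $\lambda=\poly\log(ps/\epsilon)$ in Theorem~\ref{t:main}. The size of the generator then grows only polylogarithmically with $p$, and $|\cS|$ is quasi-polynomial in $ps/\epsilon$. This is not far from the best possible, because a discriminator can store about $p/d$ images.

\medskip\noindent\emph{Meaningless codes.} Codes that allow exact reconstruction cannot be useless to a probe that is able to run $G$. They can be useless to every probe with a moderate Lipschitz constant, however large the probe is. In the ReLU version of the pair (Theorem~\ref{t:relu}), the code of \emph{each fixed image} is within any prescribed inverse-polynomial Wasserstein distance of Gaussian white noise.

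\medskip\noindent\emph{Where the noise comes from.} Suppose the encoder sees a finer version of the image than the discriminator does. Suppose also, in the spirit of the noise model of \citet{arz}, that the extra detail includes $C\lambda^4$ independent noise bits. If $E^*$ is deterministic, then $E$ is a deterministic function of the finer image.

Some hidden noise is necessary, by a counting argument related to the inversion theorem of \citet{bigan} and the entropy bound of \citet{ba}. Let codes have $k$ bits, let $\max_x\mu(x)\le2^{-H}$, and assume (c). Consider the test ``$G(z)=x$ and $\Pr[E(x)=z]<t$''. It accepts $(x,E(x))$ with probability at most $2^{k-H}t$. Each image has at most $1/t$ codes of probability at least $t$, so it rejects $(G(z),z)$ with probability at most $\epsilon+|\cS|2^{-k}/t$. For the best $t$, its advantage is at least $1-\epsilon-2(|\cS|2^{-H})^{1/2}$. Collapse is therefore detectable whenever the discriminator can evaluate the encoder's probabilities. This includes encoders that are deterministic functions of what the discriminator sees.

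\subsection{Proof sketch, Theorem~\ref{t:main}}\label{s:sketch}

The complete argument is in the appendix. It suffices to build a collapsed pair $(G_0,E_0)$ for uniform data $x\in\bits^n$, and to compose it with $(G^*,E^*)$.

The first ingredient is a long sequence of \emph{hidden bits} $h_1,\dots,h_M\in\bits$, determined by a short public key $\kappa$ and a short seed $w$. For each $I\subseteq[M]$ there is a short \emph{opening} $u$, which reveals the bits in $I$ and leaves the others unpredictable. For typical $\kappa$ and every $I$, the map $w\mapsto u$ is a permutation. Hence a uniformly random triple $(\kappa,I,u)$ is a valid opening of some seed $w$. That seed is independent of $I$, and nobody needs to know it. We split $[M]$ into $n$ blocks of length $m$.

\begin{itemize}
\item \emph{Generator $G_0$.} It reads $(\kappa,I,u)$ from its code, where $I$ omits each position with a small probability $\delta$. Its $i$-th output bit is a smoothed majority of the opened bits in block $i$. Majority is stable under random omissions, so the output is nearly determined by the full sequence $h$, and thus by the short string $(\kappa,w)$. This is the collapse.
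\item \emph{Encoder $E_0$.} It draws $(\kappa,w)$ itself, so it knows all the hidden bits. It then chooses which ones to omit. Omitting a $\delta$ fraction selectively can bias each opened bit by about $\delta$. When $\delta m\gg\sqrt m$, this is enough to steer every majority to the desired $x_i$.
\end{itemize}

The difficulty is to leave no trace of the steering, given that $I$ now depends on the very bits that are meant to stay hidden. We let the encoder imitate the Doob transform of the opened random walk, that is, its law conditioned on producing $x$. Averaged over a uniform $x$, one steered step and one unsteered step then differ by a single term. This term arises only when the position $j$ is omitted, and it is linear in $h_j$. It is negligible because $h_j$ is unpredictable, and a hybrid argument over the positions finishes the proof.

The hidden bits come from the generator of \citet{shamir}, with Goldreich--Levin hard-core bits \citep{gl}. The openings are those of RSA accumulators \citep{bdm}. Using random integers in place of a trusted modulus follows \citet{sander}, and deriving many primes from a short key follows \citet{mrv}. Selective opening of hidden bits goes back to \citet{fls}, and feigning ignorance in order to explain an output to \citet{cdno}. The weakness of majority against slightly biased bits is familiar from \citet{sv}. What is new is the undetectable steering, and its use to get a low-entropy sampler that can explain every string.

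\section{Conclusions}

An encoder that reconstructs every image, and whose codes no efficient test can tell from the prior, does not certify that the generator is diverse. The failure found by \citet{arz} is therefore not an artifact of small discriminators or of poor reconstruction. ALI counts it as an advantage that the encoder need only be sampled from. Our result shows that this freedom has a price, since the collapse becomes detectable once the encoder's probabilities can be evaluated.

The result concerns objectives, and does not say that gradient training finds these solutions. It does not cover losses that compare $z$ with $E(G(z))$, as in VEEGAN \citep{veegan}. Our codes are also polynomially longer than those of the original pair, although their length does not otherwise depend on $d$. We leave open whether the code length can be nearly preserved, and whether one-way functions alone suffice.

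\newpage
\appendix
\section{Technical proofs}

We first record that a small objective also defeats tests that use many samples, such as the birthday test.

\begin{cor}[Finite sample version]
Let $(G,E)$ be as in Theorem~\ref{t:main}, and put $\eta=V_{p+q}(G^*,E^*)+\epsilon$. A circuit with $p$ gates has advantage at most $K\eta$ in distinguishing $K$ independent copies of $(x,E(x))$ from $K$ independent copies of $(G(z),z)$. Also, if the expectations in \eqref{e:obj} are replaced by averages over $K$ samples, then with probability at least $1-e^{-p}$ the objective is at most $\eta+O\big(\sqrt{p\log(p+s+q)/K}\big)$.
\end{cor}

\begin{proof}
For the first claim, exchange the samples one at a time and hard-wire the others. For the second, apply Hoeffding's inequality and a union bound over the $2^{O(p\log(p+s+q))}$ discriminators.
\end{proof}

Theorem~\ref{t:main} will follow from its special case for uniform data.

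\begin{theorem}[Main, uniform data]\label{t:core}
Let $n\le s$, and let $p,\epsilon,\lambda,T$ be as in Theorem~\ref{t:main}. There is a pair $(G_0,E_0)$ for the uniform distribution on $\bits^n$, of size $\poly(n\lambda)$, with codes of $O(\lambda^4+n^7\log 2n)$ bits and $O(\lambda^4)$ bits of noise, such that:
\begin{enumerate}
\item[(a)] $V_{p+s}(G_0,E_0)\le\epsilon$.
\item[(b)] $G_0(E_0(x))=x$ for every $x$ and every value of the noise.
\item[(c)] $\Pr_z[G_0(z)\in\cS_0]\ge1-\epsilon$ for a set $\cS_0$ of size $2^{O(\lambda^4)}$.
\end{enumerate}
The pair and $\cS_0$ depend only on $n$ and $\lambda$.
\end{theorem}

\subsection{Proof of the main claim}

Put $B=T^{c_0}$, where $c_0>0$ is a small absolute constant fixed in Lemmas~\ref{l:keys} and~\ref{l:hidden}. The constant $C$ is chosen afterwards, and implicit constants depend on neither. The hypothesis on $T$ gives
\[
\lambda\ge C\qquad\text{and}\qquad (ps\lambda/\epsilon)^{c_0C}\le B\le 2^{c_0\lambda}.
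\]
Thus we may assume that $\lambda$ is large, that each quantity of size $\poly(ps\lambda)$ below is at most $B$, and that each error of size $\poly(n\lambda)/B$ is at most $\epsilon$.

\paragraph{Hidden bits.}
Let $M\le B$, $r=\lambda^3$, $L=2^{2\lambda-3}$, and $\mathcal X=\{0,\dots,2^{2\lambda}-1\}^r$. We also view elements of $\mathcal X$ as vectors in $\mathbb F_2^{2\lambda r}$. A \emph{key} $\kappa$ consists of moduli $(N_1,\dots,N_r)\in\mathcal X$, shifts $\omega_1,\dots,\omega_{\lambda^2}\in\{0,\dots,L-1\}$, and a vector $\xi\in\mathbb F_2^{2\lambda r}$. Keys have $O(\lambda^4)$ bits, and every string of that length is a key.

For $j\in[M]$, let $e_j$ be the first prime in the list of candidates
\[
e_{t,j}=L+\big((\omega_t+j)\bmod L\big),\qquad t=1,\dots,\lambda^2,
\]
and let $e_j=1$ if there is none. Write $\Z_N^*=\{a:1\le a<N,\ \gcd(a,N)=1\}$. Define $\pi_j:\mathcal X\to\mathcal X$ by
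\[
\pi_j(w)_i=\begin{cases}w_i^{e_j}\bmod N_i&\text{if }w_i\in\Z_{N_i}^*,\\ w_i&\text{otherwise.}\end{cases}
\]
These maps commute for every key. Let $\pi_J$ be the composition of the $\pi_j$ with $j\in J$. The hidden bits of a \emph{seed} $w\in\mathcal X$ are
\[
h_j=(-1)^{\langle\xi,y_j\rangle},\qquad\text{where } y_j=\pi_{[M]\setminus\{j\}}(w).
\]
The \emph{opening} of $I\subseteq[M]$ is $u=\pi_{[M]\setminus I}(w)$. It reveals the bits in $I$, because
\begin{equation}\label{e:open}
y_j=\pi_{I\setminus\{j\}}(u)\qquad\text{for all } j\in I.
\end{equation}
In particular, from $\kappa$ and $\pi_j(w)$ one can compute every $h_{j'}$ with $j'\ne j$, and the opening of every set that omits $j$. All these computations have circuits of size $\poly(M\lambda)$.

Call $\kappa$ \emph{regular} if $e_1,\dots,e_M$ are distinct primes, none of which divides $\varphi(N_i)$ for any $N_i\ge2$. For a regular key, every $\pi_J$ is a permutation of $\mathcal X$.

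\begin{lemma}[Most keys are regular]\label{l:keys}
A uniform key is irregular with probability $2^{-\Omega(\lambda)}$, which is at most $1/B$.
\end{lemma}

\begin{proof}
For fixed $j$, the candidates are independent and uniform on $[L,2L)$. Each is prime with probability $\Omega(1/\lambda)$, so $\Pr[e_j=1]=2^{-\Omega(\lambda)}$. For $j\ne j'$, the equality $e_{t,j}=e_{t',j'}$ is impossible if $t=t'$, since $M<L$, and has probability $1/L$ otherwise. Each $\varphi(N_i)<8L$ has at most one prime factor that is at least $L$, and a given candidate equals it with probability at most $1/L$. A union bound gives $M^22^{-\Omega(\lambda)}$. Now use $M\le B\le2^{c_0\lambda}$ with $c_0$ small.
\end{proof}

We use the theorem of \citet{gl} in the following form. Let $(Y,Z)$ be jointly distributed with $Y\in\mathbb F_2^\ell$, and let $\xi$ be uniform and independent of them. Suppose a randomized circuit $A$ with values in $\{-1,0,1\}$ satisfies $|\E[(-1)^{\langle\xi,Y\rangle}A(Z,\xi)]|\ge\gamma$. Then a circuit of size $\poly(|A|,\ell,1/\gamma)$ computes $Y$ from $Z$ with probability at least $1/\poly(\ell/\gamma)$.

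\begin{lemma}[Unopened bits are unpredictable]\label{l:hidden}
Let $\kappa$ and $w$ be uniform. For every $j\in[M]$ and every randomized circuit $A$ of size at most $B$ with values in $\{-1,0,1\}$,
\[
\big|\E[\,h_j\,A(\kappa,\pi_j(w))\,]\big|\le1/B.
\]
\end{lemma}

\begin{proof}
Suppose not. Write $v=\pi_j(w)$, and let $\kappa'$ be the key without $\xi$. By the Goldreich--Levin theorem, a circuit $A'$ of size $\poly(B)$ computes $y_j$ from $(\kappa',v)$ with probability at least $1/\poly(B)$.

Call coordinate $i$ \emph{good} if $N_i$ is a product of two distinct $\lambda$-bit primes and $w_i\in\Z_{N_i}^*$. Coordinates are good independently, each with probability $\Omega(1/\lambda^2)$. So some coordinate is good except with probability $2^{-\Omega(\lambda)}$. For small $c_0$, this error and that of Lemma~\ref{l:keys} total less than half the success probability of $A'$. Hence there is a fixed $i$ for which the following event $\mathcal E$ has probability at least $1/\poly(B)$: $A'$ succeeds, the key is regular, and coordinate $i$ is good.

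On $\mathcal E$ we can recover $w_i$ by the gcd trick of \citet{shamir}. The product $f=\prod_{j'\ne j}e_{j'}$ is coprime to $e_j$, so Euclid's algorithm gives integers $a,b$ with $af+be_j=1$. Modulo $N_i$ we have $(y_j)_i=w_i^f$ and $v_i=w_i^{e_j}$. Therefore $w_i=(y_j)_i^{\,a}\,v_i^{\,b}$.

Now take an RSA challenge $(N,e,\hat w^e\bmod N)$. Sample $\kappa'$ and $w$ uniformly. Give up if $e_j=1$ or if $e$ is not a prime in $[L,2L)$. Otherwise let $t$ be the index of the first prime candidate for $j$, and change $\omega_t$ so that $e_{t,j}=e$. Set $N_i=N$ and $v_i=\hat w^e\bmod N$, and compute the other coordinates of $v$ from $w$ using the modified key. Then run $A'$ and the gcd trick.

Compare this attack with the uniform experiment, conditioning both on $e_j\neq1$. In the uniform experiment, $e_j$ is a uniform prime in $[L,2L)$, independent of $t$ and of the other shifts. So the two experiments have the same conditional law given the triple $(N_i,e_j,w_i)=(N,e,\hat w)$. Each triple allowed by $\mathcal E$ has probability $O(\lambda2^{-6\lambda})$ in the uniform experiment. It is also a valid challenge: $e<2L\le\varphi(N)$, and the prime $e$ exceeds every prime factor of $\varphi(N)$. Thus it has probability at least $2^{-6\lambda}$ in the attack. The attack therefore has size $\poly(B)$ and succeeds with probability $\Omega(\Pr[\mathcal E]/\lambda)\ge1/\poly(B)$. For small $c_0$ this contradicts $T$-hardness.
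\end{proof}

\begin{lemma}[The hidden bits are pseudorandom]\label{l:prg}
If $M\le\poly(n\lambda)$, then a randomized circuit of size $\poly(ps\lambda)$ distinguishes $(h_1,\dots,h_M)$ from uniform with advantage at most $M/B$.
\end{lemma}

\begin{proof}
Let $D$ be the circuit and let $b_1,\dots,b_M$ be fresh uniform signs. Then
\[
\E D(h_{\le j},b_{>j})-\E D(h_{<j},b_{\ge j})=\E[\,h_j\cdot b_jD(h_{<j},b_{\ge j})\,].
\]
The factor after $h_j$ can be sampled from $(\kappa,\pi_j(w))$. Apply Lemma~\ref{l:hidden} and sum over $j$.
\end{proof}

\paragraph{The generator.}
Let $\bar n$ be the least power of two that is at least $\max(n,2)$, and set
\[
\delta=\bar n^{-2},\qquad m=\bar n^{6},\qquad M=nm,\qquad\rho=1-\delta/2.
\]
Split $[M]$ into $n$ consecutive blocks of length $m$. A \emph{transcript} is a string $\sigma$ over $\{-1,0,1\}$ of length at most $M$, in which $0$ marks an omitted position. Let $S_i(\sigma)$ be the sum of its entries in block $i$. For integers $a$, define
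\[
F(a)=\tfrac12\rho^{|a|}\quad(a\le0),\qquad F(a)=1-\tfrac12\rho^{a}\quad(a\ge0).
\]
Then $0<F<1$, and
\begin{equation}\label{e:F}
F(a)+F(-a)=1,\qquad \rho F(a+1)\le F(a)\le F(a+1).
\end{equation}
Indeed, the lower bound on $F(a)$ is an equality for $a<0$. For $a\ge0$ we have $F(a)-\rho F(a+1)=(1-\rho)\big(1-\rho^a(1+\rho)/2\big)\ge0$. Put $Q=2(2/\delta)^m$. This is a power of two, and $QF(a)$ is an integer for $|a|\le m$.

A code is a tuple $z=(\kappa,u,o,U)$, with $u\in\mathcal X$, $o\in\{0,\dots,1/\delta-1\}^M$ and $U\in\{0,\dots,Q-1\}^n$. All ranges have power-of-two size, so a uniform code is a uniform bit string of the stated length. On input $z$, the generator $G_0$ does the following.
\begin{enumerate}
\item It sets $I=\{j:o_j\ne0\}$.
\item It forms the transcript $\tau$, with $\tau_j=(-1)^{\langle\xi,\pi_{I\setminus\{j\}}(u)\rangle}$ for $j\in I$ and $\tau_j=0$ otherwise.
\item It outputs $x$, where $x_i=+1$ if $U_i<QF(S_i(\tau))$ and $x_i=-1$ otherwise.
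\end{enumerate}
Given $\tau$, a uniform $U$ produces $x$ with probability $\prod_iF(x_iS_i(\tau))$.

\paragraph{The encoder.}
Define $\Psi_0=F$ and
\[
\Psi_{t+1}(a)=\delta\,\Psi_t(a)+\tfrac{1-\delta}2\big(\Psi_t(a-1)+\Psi_t(a+1)\big).
\]
Every $\Psi_t$ inherits \eqref{e:F}. If the transcript $\sigma$ leaves $t_i$ positions of block $i$ unfilled, put
\[
W(x\mid\sigma)=\prod_{i=1}^n\Psi_{t_i}\big(x_iS_i(\sigma)\big).
\]
This would be the law of the output given $\sigma$ if the remaining hidden bits were truly random. By \eqref{e:F}, $W(\cdot\mid\sigma)$ is a product distribution on $\bits^n$ with full support, and it is uniform when $\sigma$ is empty. Its values are computable exactly in size $\poly(n)$. Write $\sigma b$ for $\sigma$ followed by the symbol $b$. The recursion gives
\begin{equation}\label{e:mart}
W(x\mid\sigma)=\delta\,W(x\mid\sigma0)+(1-\delta)\E_{b=\pm1}W(x\mid\sigma b).
\end{equation}
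By \eqref{e:F}, any two symbols $b,b'$ satisfy $W(x\mid\sigma b')\ge\rho^2W(x\mid\sigma b)\ge(1-\delta)W(x\mid\sigma b)$. With \eqref{e:mart}, this shows that for $h=\pm1$ the number
\[
P(x,\sigma,h)=(1-\delta)\frac{W(x\mid\sigma h)}{W(x\mid\sigma)}
\]
lies in $[0,1]$. On input $x$, the encoder does the following.
\begin{enumerate}
\item It draws $\kappa$ and $w$ uniformly and computes $h_1,\dots,h_M$.
\item For $j=1,\dots,M$ it takes a \emph{steered step}: it sets $\tau_j=h_j$ with probability $P(x,\tau_{<j},h_j)$, and $\tau_j=0$ otherwise.
\item It \emph{completes the code}. Let $I=\{j:\tau_j\ne0\}$, and let $u$ be the opening of $I$. It draws $o$ uniformly subject to $\{j:o_j\ne0\}=I$. It draws each $U_i$ uniformly among the values for which step 3 of the generator gives $x_i$ on transcript $\tau$. It outputs $(\kappa,u,o,U)$.
\end{enumerate}
Suitable values of $U_i$ exist because $0<F<1$. By \eqref{e:open}, the generator recovers $\tau$ from this code, whether or not the key is regular. So it always outputs $x$.

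For the moment we let the encoder make its random choices exactly. A circuit with fair coins can make each of these $O(M)$ choices with statistical error $2^{-\lambda}$, while always respecting the constraints on $o$ and $U$.

\paragraph{Hybrids.}
An \emph{unsteered step} sets $\tau_j=h_j$ with probability $1-\delta$, and $\tau_j=0$ otherwise. For $0\le j\le M$, let $H_j$ be the following distribution on pairs $(x,z)$. Draw $\kappa$ and $w$ uniformly, and take $j$ unsteered steps. Draw $x\sim W(\cdot\mid\tau_{\le j})$. Take the remaining $M-j$ steps steered towards $x$, and complete the code. Thus $H_0$ is the law of a uniform image together with its encoding.

\begin{lemma}[The last hybrid is the generator]\label{l:last}
$H_M$ is within total variation distance $1/B$ of the law of $(G_0(z),z)$ for uniform $z$.
\end{lemma}

\begin{proof}
In $H_M$, the vector $o$ is uniform and independent of $(\kappa,w)$. Drawing $x\sim W(\cdot\mid\tau)$ and then $U$ given $x$ is the same as drawing $U$ uniformly and computing $x$ from it. So $\kappa,w,o,U$ are independent and uniform, and $x=G_0(z)$. For regular $\kappa$ and any $o$, the map $w\mapsto u$ is a permutation. Hence $u$ is uniform given $(\kappa,o,U)$ whenever $\kappa$ is regular. Apply Lemma~\ref{l:keys}.
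\end{proof}

\begin{lemma}[Steering is invisible]\label{l:steer}
For every discriminator $D$ with at most $p+s$ gates and every $j\in[M]$,
\[
\Big|\E_{H_{j-1}}D-\E_{H_j}D\Big|\le 2/B.
\]
\end{lemma}

\begin{proof}
The two hybrids generate $\kappa$, $w$ and $\sigma=\tau_{<j}$ in the same way. Condition on these. Once $x$ and $\tau_j$ are chosen, the hybrids also continue in the same way. So it suffices to compare the two laws of $(x,\tau_j)$.

The outcome $(x,h_j)$ has the same probability in both, because
\[
W(x\mid\sigma)\,P(x,\sigma,h_j)=(1-\delta)\,W(x\mid\sigma h_j).
\]
The outcome $(x,0)$ has probability $\delta W(x\mid\sigma0)$ in $H_j$. By \eqref{e:mart}, its probability in $H_{j-1}$ is
\[
W(x\mid\sigma)-(1-\delta)W(x\mid\sigma h_j)
=\delta\,W(x\mid\sigma0)-(1-\delta)\,h_j\E_{b=\pm1}\big[b\,W(x\mid\sigma b)\big].
\]
Let $\Phi(x)$ be the conditional expectation of $D$ when the process is continued from the transcript $\sigma0$ with image $x$. Averaging over $\kappa,w,\sigma$ gives
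\begin{equation}\label{e:diff}
\E_{H_{j-1}}D-\E_{H_j}D=-(1-\delta)\,\E\Big[h_j\E_{b=\pm1}\,b\sum_xW(x\mid\sigma b)\,\Phi(x)\Big].
\end{equation}

Consider the following procedure $A$, with input $(\kappa,v)$ where $v=\pi_j(w)$. It computes $h_{j'}$ for all $j'\ne j$, and generates $\sigma$ by $j-1$ unsteered steps. It draws a uniform sign $b$ and $x\sim W(\cdot\mid\sigma b)$. It then sets $\tau_j=0$ and takes the remaining steered steps, none of which uses $h_j$. It completes the code using $u=\pi_{[M]\setminus(I\cup\{j\})}(v)$, which is correct because $j\notin I$. Finally it outputs $b\,D(x,z)$.

The right side of \eqref{e:diff} equals $-(1-\delta)\E[h_jA(\kappa,v)]$. Up to statistical error $O(M2^{-\lambda})$, the procedure $A$ is a randomized circuit of size $\poly(ps\lambda)$. By Lemma~\ref{l:hidden}, the difference is at most $1/B+O(M2^{-\lambda})\le2/B$ in absolute value.
\end{proof}

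Define $\Gamma(\kappa,w)\in\bits^n$ by letting $\Gamma_i$ be the sign of the sum of \emph{all} hidden bits in block $i$, with $\sign(0)=1$. Let $\cS_0$ be the set of strings at Hamming distance less than $\lambda$ from some $\Gamma(\kappa,w)$. Since $n\le2^\lambda$,
\[
|\cS_0|\le2^{O(\lambda^4)}(n+1)^\lambda=2^{O(\lambda^4)}.
\]

\begin{lemma}[The generator collapses]\label{l:collapse}
$\Pr_z[G_0(z)\notin\cS_0]\le(M+2)/B$.
\end{lemma}

\begin{proof}
We bound the probability in $H_M$ that $x$ and $\Gamma$ differ in at least $\lambda$ places. This event is decided by a circuit of size $\poly(n\lambda)$ from $h$, $o$ and $U$, where $o$ and $U$ are uniform and independent of $h$. By Lemma~\ref{l:prg}, at a cost of $M/B$ we may take $h$ to be uniform. The blocks are then independent.

Fix a block $i$. Let $S$ and $\Delta$ be the sums of its opened and omitted bits. If $x_i\ne\Gamma_i$, then $|S|\le|\Delta|$ or $x_i\ne\sign(S)$. Given $S$, the latter has probability $\rho^{|S|}/2$, and $\sum_{a\in\Z}\rho^{|a|}/2\le2/\delta$.

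By Markov's inequality, at least $m/2$ bits of the block are opened except with probability $2\delta$. Given any such $I$, the variables $S$ and $\Delta$ are independent, and $\Pr[S=a]\le\sqrt{2/m}$ for every $a$. Also $\E|\Delta|\le\sqrt{\delta m}$ unconditionally. Therefore
\[
\Pr[x_i\ne\Gamma_i]\le2\delta+\sqrt{\frac2m}\Big(2\sqrt{\delta m}+1+\frac2\delta\Big)
=\frac2{\bar n^2}+\frac{\sqrt2\,(4\bar n^2+1)}{\bar n^3}\le\frac8n.
\]
So at least $\lambda$ blocks disagree with probability at most $\binom n\lambda(8/n)^\lambda\le8^\lambda/\lambda!\le1/B$. Passing from $H_M$ to a uniform code costs another $1/B$, by Lemma~\ref{l:last}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:core}]
Implement the encoder by a circuit with $M'=\poly(n\lambda)$ fair coins, at a statistical cost of $O(M2^{-\lambda})$. Let $E_0$ run this circuit with its coins replaced by $M'$ hidden bits, computed from a second, independent, uniform key and seed. That key and seed are the noise of $E_0$, and they have $O(\lambda^4)$ bits.

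Part (b) holds because the circuit's code decodes to $x$ for every value of its coins. Part (c) is Lemma~\ref{l:collapse}. For (a), Lemma~\ref{l:prg} shows that replacing the coins changes a discriminator's acceptance probability by at most $M'/B$. Adding Lemmas~\ref{l:last} and~\ref{l:steer},
\[
V_{p+s}(G_0,E_0)\le\frac{M'+2M+1}{B}+O(M2^{-\lambda})\le\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $G=G^*\circ G_0$, $E=E_0\circ E^*$ and $\cS=G^*(\cS_0)$. Parts (b) and (c), and the bounds on size and noise, follow directly from Theorem~\ref{t:core}. For (a), fix $D$ with at most $p$ gates. With $x\sim\mu$ and with $y,z$ uniform, consider
\[
\big(x,\,E_0(E^*(x))\big),\qquad\big(G^*(y),\,E_0(y)\big),\qquad\big(G^*(G_0(z)),\,z\big).
\]
The randomized circuit $(x,y)\mapsto D(x,E_0(y))$ has at most $p+q$ gates, so $D$ separates the first two laws by at most $V_{p+q}(G^*,E^*)$. The circuit $(y,z)\mapsto D(G^*(y),z)$ has at most $p+s$ gates, so $D$ separates the last two by at most $\epsilon$.
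\end{proof}

\subsection{Representability results}

We now pass to ReLU nets with a standard Gaussian prior $\nu$. Let $\tilde V_p$ be the objective \eqref{e:obj} with this prior, where $D$ ranges over $[0,1]$-valued ReLU nets with at most $p$ non-zero weights and biases, each of magnitude at most $2^p$. We write $W_1$ for the Euclidean Wasserstein distance.

\begin{theorem}\label{t:relu}
Let $(G,E)$ be a pair of size $s$, and let $0<\epsilon\le\theta\le1/2$. There are ReLU nets $\tilde G,\tilde E$, with standard Gaussian codes and noise, that have $\poly(s/\theta)$ weights of magnitude $\poly(s/\epsilon)$ and satisfy the following.
\begin{enumerate}
\item[(a)] For all $\mu$ and $p$, we have $\tilde V_p(\tilde G,\tilde E)\le V_{p'}(G,E)+\epsilon$, where $p'=\poly(p,s,1/\theta,\log(1/\epsilon))$.
\item[(b)] The output distributions of $\tilde G$ and $G$ are within total variation distance $\epsilon$. So are the laws of $\tilde G(\tilde E(x))$ and $G(E(x))$, for every image $x$.
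\item[(c)] For every image $x$, the law of $\tilde E(x)$ is within $W_1$ distance $\theta$ of $\nu$.
\end{enumerate}
\end{theorem}

Apply this to Corollary~\ref{c:uniform} with $\epsilon=2^{-d}$ and any inverse-polynomial $\theta$. The result is a collapsed ReLU pair of polynomial size and bit length. It has negligible objective against all polynomial-size ReLU discriminators, and it reconstructs each image exactly with probability at least $1-2^{-d}$. By (c), the mean response of a $\Lambda$-Lipschitz probe on the code differs by at most $2\Lambda\theta$ between any two images.

\begin{proof}
Let the codes of $(G,E)$ have $k$ bits, and put $t=\lceil8\sqrt k/\theta\rceil$. The new codes are matrices $g\in\mathbb R^{k\times t}$. Define $\chi(g)\in\bits^k$ by $\chi(g)_j=\prod_a\sign(g_{j,a})$. Let $\zeta(z,g)$ be $g$ with each entry $g_{j,1}$ multiplied by $z_j\chi(g)_j$. For $g\sim\nu$, the matrix $\zeta(z,g)$ has the law $\nu_z$ of a Gaussian conditioned on $\chi=z$. We first analyze the ideal pair
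\[
G'(g)=G(\chi(g)),\qquad E'(x)=\zeta(E(x),g),
\]
where $E'$ draws a fresh $g\sim\nu$ and uses the signs of further Gaussians as the noise of $E$. This pair satisfies (b) with no error.

Its two joint laws are those of $(x,\zeta(E(x),g))$ and $(G(z),\zeta(z,g))$, with $g$ independent of the rest. Except with probability $\epsilon/4$, all entries of $g$ have magnitude at most $R=4kt/\epsilon$. Fix such a $g$ and a ReLU discriminator $D$. Each input of $D(x,\zeta(z,g))$ is then a number determined by a single bit of $(x,z)$. The net amplifies rounding errors by at most $2^{O(p^2)}R$. So fixed-point arithmetic with $O(p^2+\log(R/\epsilon))$ bits gives a circuit that computes $D(x,\zeta(z,g))$ to within $\epsilon/8$, with values in $[0,1]$. Such a circuit is the average of its thresholds, so its advantage is at most $V_{p'}(G,E)$. Hence the ideal pair has objective at most $V_{p'}(G,E)+\epsilon/2$.

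For (c), couple $\nu$ with $\nu_z$ as follows. In each row where $\chi(g)_j\ne z_j$, flip the sign of the entry of least magnitude. Given the magnitudes, the resulting signs are uniform subject to $\chi=z$, so the result has law $\nu_z$. The Gaussian tail is log-concave, so $\Pr[|g_{j,a}|>v]\le e^{-v\sqrt{2/\pi}}$ for $v\ge0$, and thus $\E\min_ag_{j,a}^2\le\pi/t^2$. It follows that $W_1(\nu_z,\nu)\le2\sqrt{\pi k}/t\le\theta/2$ for every $z$. The same bound holds for $E'(x)$, whose law is a mixture of the $\nu_z$.

It remains to implement the ideal pair. Clipping a number to an interval, and taking absolute values, are ReLU operations. Replace $\sign(v)$ by $R'v$ clipped to $[-1,1]$. Replace each Boolean gate by a constant-size ReLU gadget that is exact on inputs $\pm1$. To give the entry $g_{j,1}$ a computed sign $b$, output $R'b$ clipped to $[-|g_{j,1}|,|g_{j,1}|]$.

These nets, and their composition, agree with the ideal ones whenever all Gaussian inputs have magnitude in $[1/R',R']$. For a suitable $R'=\poly(s/\epsilon)$, this fails with probability at most $\epsilon'=\min\{\epsilon/4,\theta^2/(16kt)\}$. This proves (b). It also changes the objective by at most $2\epsilon'\le\epsilon/2$, which proves (a). Finally, $\|\tilde E(x)-E'(x)\|\le2\|g\|$ always. By Cauchy--Schwarz, $\E\|\tilde E(x)-E'(x)\|\le2\sqrt{kt\epsilon'}\le\theta/2$, which proves (c).
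\end{proof}

\end{document}
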